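\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Implicit regularization by label noise on singular zero-error sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic gradient descent on the squared loss, with a small learning rate $\eta$ and fresh noise added to the label at every step. For every real-analytic model, we prove that a point of zero training error is stable if and only if it locally minimizes, on the zero-error set, the mean squared norm of the model's gradient. Blanc, Gupta, Valiant and Valiant proposed this characterization and proved a first-order version over $\eta^{-1.6}$ steps. Later descriptions of the limiting dynamics require a zero-error manifold along which the Jacobian has constant rank. We need no such assumption. We also show that the limiting flow continues through singular points, and that near a strict local minimizer the iterates remain within $O(\eta^c)$ of it for $\exp(\eta^{-c})$ steps. These results cover the low-rank solutions of matrix sensing, at which the rank assumption fails.
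\end{abstract}

\section{Introduction}

A network with more parameters than data can fit its training set in many ways, and a basic task for the theory of deep learning is to say which fit is selected. Where does stochastic gradient descent (SGD) come to rest? How long does it stay there? Do the answers survive at sparse and low-rank solutions, where the geometry of the loss degenerates?

For SGD with label noise, Blanc, Gupta, Valiant and Valiant~\cite{BGVV} proposed an answer. Given data $(x_1,y_1),\dots,(x_n,y_n)$ and a model $h(x,\theta)$, put
\[
Z=\{\theta: h(x_i,\theta)=y_i \text{ for all } i\},\qquad
\reg(\theta)=\frac1n\sum_{i=1}^n|\nabla_\theta h(x_i,\theta)|^2 .
\]
The informal version of their main theorem identifies the attractive points of $Z$ with the local minimizers of $\reg$ on $Z$. The version they prove is a first-order test, which decides whether SGD moves a distance of order $\eta^{0.4}$ in $\eta^{-1.6}$ steps. That test does not separate minima from maxima. Li, Wang and Arora~\cite{LWA} later showed that, over $O(\eta^{-2})$ steps, SGD converges to the gradient flow of $\reg$ on $Z$. Their theorem requires the flow to stay at \emph{regular} points: those near which $Z$ is a manifold whose codimension equals the rank of the Jacobian. We call the other points of $Z$ \emph{singular}.

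Our main result establishes the proposed characterization at all points of $Z$.

\begin{theorem}[informal]\label{thm:main}
Let $h$ be real-analytic in $\theta$. A point of $Z$, regular or singular, is stable for SGD with label noise if and only if it is a local minimizer of $\reg$ on $Z$. From a fixed neighborhood of a strict local minimizer, with high probability SGD comes within $O(\eta^c)$ of it and stays there until step $\exp(\eta^{-c})$, where $c>0$ does not depend on $\eta$.
\end{theorem}

The hypothesis allows any width and depth, with tanh, logistic, softplus, GELU or polynomial activations. It cannot be relaxed to $C^\infty$ smoothness.

Two further results describe the trajectory. Theorem~\ref{thm:track} shows that, for $\exp(\eta^{-c})$ steps, SGD tracks a single run of inexact gradient descent on the loss plus $\frac\eta4\reg$. This covers both the initial fitting of the data and the slow motion afterwards. Theorem~\ref{thm:flow} identifies the limit of the slow motion, and removes the regularity assumption from the label-noise theorem of~\cite{LWA} for analytic models.

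\subsection{Implications and Examples}

\paragraph{Matrix sensing: The stable points solve a convex program.}
Let $h(A,U)=\langle A,UU^\top\rangle$, where $U$ is an $\ell\times\ell$ matrix and the measurements $A_i$ are symmetric. Then $\reg(U)=4\langle\bar A,UU^\top\rangle$ with $\bar A=\frac1n\sum_iA_i^2$. Write $U\in Z$ as $X^{1/2}O$, with $X=UU^\top$ and $O$ orthogonal. If $X'\succeq0$ also fits the data, the curve $((1-s)X+sX')^{1/2}O$ lies in $Z$, and $\reg$ is affine along it. Local minimizers are therefore global. By Theorem~\ref{thm:main}, $U$ is stable exactly when $UU^\top$ solves
\[
\min\{\langle\bar A,X\rangle:\ X\succeq0,\ \langle A_i,X\rangle=y_i\text{ for all }i\}.
\]
Singular points cannot be ignored here. Suppose that the $A_i$ are linearly independent and that $Z$ contains an invertible matrix. The same curves show that invertible matrices are dense in $Z$. The Jacobian has rank $n$ at those matrices, and rank at most $\ell k$ at a matrix of rank $k$. So every solution of rank $k$ is singular once $n>\ell k$.

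\paragraph{Low-rank recovery: Polynomial accuracy over long times.}
St\'ephanovitch and Stromme~\cite{SS} study recovery of a rank-$k$ matrix $M_\star\in\mathbb R^{d_1\times d_2}$ by the model $UV^\top$. They take $n$ Gaussian measurements, with $Ck(d_1+d_2)\le n\le d_1d_2/2$, and any initialization whose stacked factors have full row rank. With high probability over the data, they show that the flow of~\cite{LWA} exists for all time and converges to a global minimizer of $\reg$ on $Z$, and that such minimizers have product $M_\star$~\cite[Section~3.3]{SS}. They deduce that SGD reaches any fixed accuracy if $\eta$ is small enough. Combining their analysis of the flow with Corollary~\ref{cor:global} below gives more. With probability at least $1-\exp(-\eta^{-c})$ over the run,
\[
\|U_tV_t^\top-M_\star\|=O(\eta^c)\qquad\text{for all }\ \eta^{-3}\le t\le\exp(\eta^{-c}).
\]

\paragraph{Small models: What changes at a singularity.}
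Appendix~\ref{ap:examples} contains three examples. In the first, a point that fails the first-order test of~\cite{BGVV} is stable, and the exponent $c$ is seen to depend necessarily on the model. In the second, the limiting flow reaches the singular set in finite time and then moves along it. The third is a $C^\infty$ model with a stable point that is not a local minimizer.

\subsection{Future Directions}

We hold the model and data fixed as $\eta\to0$. Our exponents come from \L ojasiewicz inequalities and are not explicit, and it would be useful to compute them for matrix sensing. We do not know whether the holding time can always be raised to $\exp(c/\eta)$. Our arguments do not cover ReLU activations or large learning rates.

Two questions concern the choice of trajectory. We show that SGD escapes a non-minimizer from open sets of initial points arbitrarily close to it, but not from every nearby initial point. Also, we do not prove that the limiting flow has unique solutions at singular points. Where it has several, one would like to know which of them SGD selects.

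\subsection{Related Work}

The closest work in technique is that of Damian, Ma and Lee~\cite{DML}. Under a \L ojasiewicz condition, and with no rank assumption, they prove that some iterate is close to an approximate stationary point of a regularized loss. They also allow large learning rates. On each of a sequence of short time blocks, they decompose SGD into regularized gradient descent, an Ornstein--Uhlenbeck process and an error. We use this decomposition, their \L ojasiewicz condition, and their observation that small eigenvalues contribute little to the drift. Their theorem does not identify a limiting trajectory or decide which stationary points are stable. In place of their restarts between blocks we use a feedback term, a device known as nudging in data assimilation (see~\cite{AOT}). The second-moment recursion in our proof comes from~\cite{BGVV}.

The limit theorem of~\cite{LWA} builds on Katzenberger~\cite{Kat}, and allows general noise covariances. It has been extended to other forms of noise injection~\cite{SSP} and given weak error bounds~\cite{GLHA}. These works assume a nondegenerate manifold of minimizers. Larsson~\cite{Lar} studies motion along singular analytic zero sets for Langevin dynamics, where the noise is isotropic.

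For analytic gradient flows, the equivalence of stability and local minimality is due to Absil and Kurdyka~\cite{AK}. Our length estimates follow their argument and its discrete form~\cite{AMA}. Related results are known for subgradient methods~\cite{JL}, inexact subgradient methods~\cite{BLMP} and normalized gradient descent~\cite{Josz}. Our objective contains a penalty that diverges as $\eta\to0$, so we need a gradient inequality that is uniform in $\eta$. We derive it from the stratification results of Bolte, Daniilidis, Lewis and Shiota~\cite{BDLS}; Schechtman~\cite{Sch} studies limits of gradients in definable families more generally. We use the almost-everywhere tangency of curves to strata as in~\cite{DDKL}.

\section{Formal statement of the characterization}

Let $\theta\in\mathbb R^d$, and let $\E_i$ denote the average over $i\in\{1,\dots,n\}$. Define
\[
r_i(\theta)=h(x_i,\theta)-y_i,\qquad g_i=\nabla r_i,\qquad L=\tfrac12\E_i r_i^2,\qquad R=\tfrac14\reg,\qquad F=F_\eta=L/\eta+R.
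\]
SGD with label noise is the iteration
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\eta\,\big(r_{i_t}(\theta_t)-\zeta_t\big)\,g_{i_t}(\theta_t).
\end{equation}
The indices $i_t$ are uniform, the $\zeta_t$ have a fixed bounded distribution with mean $0$ and variance $1$, and all these variables are independent. Other variances reduce to this one by rescaling the $r_i$ and $\eta$. The learning rate of~\cite{BGVV} is our $\eta/2$.

\begin{definition}
A point $\theta^*\in Z$ is \emph{stable} if for every $\eps>0$ there is $\delta>0$ such that, whenever $|\theta_0-\theta^*|\le\delta$ and $S<\infty$,
\[
\lim_{\eta\to0}\Pr\big[\,|\theta_t-\theta^*|\le\eps\text{ for all }t\le S\eta^{-2}\,\big]=1 .
\]
\end{definition}

Symmetries of the model can prevent minimizers from being strict, so we also consider sets.

\begin{definition}
A nonempty compact set $\M\subset Z$ is an \emph{isolated minimizing set} if $\reg$ is constant on $\M$ and strictly larger at all other points of $Z$ in some neighborhood of $\M$.
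\end{definition}

Below, ``with high probability'' means with probability at least $1-\exp(-\eta^{-c})$ for all sufficiently small $\eta$. The positive constants $c$ and $C$ do not depend on $\eta$.

\paragraph{Theorem~\ref{thm:main}.}
{\itshape Suppose that every $r_i$ is real-analytic on $\mathbb R^d$. Then $\theta^*\in Z$ is stable if and only if it is a local minimizer of $\reg$ on $Z$. More precisely:
\begin{enumerate}
\item[(a)] Let $\theta^*$ be a local minimizer. There is $c>0$ such that for each $\eps>0$ there is $\delta>0$ with the following property. If $|\theta_0-\theta^*|\le\delta$, then with high probability $|\theta_t-\theta^*|\le\eps$ for all $t\le\eta^{-2-c}$.
\item[(b)] Suppose $\theta^*$ is not a local minimizer. There are $\eps,\eps'>0$ such that each $z\in Z$ with $|z-\theta^*|<\eps$ and $\reg(z)<\reg(\theta^*)$ has a neighborhood $V\subset\mathbb R^d$ and a number $S$ with the following property. If $\theta_0\in V$, then with high probability some $t\le S\eta^{-2}$ satisfies
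\[
|\theta_t-\theta^*|\ge2\eps\qquad\text{and}\qquad\reg(\theta_t)\le\reg(\theta^*)-\eps'.
\]
\item[(c)] Let $\M$ be an isolated minimizing set. There are $c,C>0$ such that for each $\eps>0$ there is $\delta>0$ with the following property. If $\dist(\theta_0,\M)\le\delta$, then with high probability $\dist(\theta_t,\M)\le\eps$ for all $t\le\exp(\eta^{-c})$, and
\begin{equation}\label{eq:rate}
\dist(\theta_t,\M)\le C\Big(\eta+\frac1{\eta^2t}\Big)^{c}\qquad\text{for all }\ \eta^{-2}\le t\le\exp(\eta^{-c}).
\end{equation}
\end{enumerate}}

The probabilistic part of the proof needs less than analyticity. It applies on any compact set $K$ for which there are constants $C_0$ and $a\in(0,1/50]$ with
\begin{equation}\label{eq:loj}
L\le C_0|\nabla L|^{1+20a}\quad\text{on }K.
\end{equation}
If this holds for one $a$, it holds for every smaller $a$ after changing $C_0$. For analytic models it holds on every compact set that contains no critical point of $L$ with positive loss.

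\begin{theorem}\label{thm:track}
Suppose that the $r_i$ are $C^3$ and that the compact set $K$ satisfies~\eqref{eq:loj}. For all sufficiently small $\eta$ and all $\theta_0\in K$, there is a random sequence $(w_t)$ with $w_0=\theta_0$ and the following property. Let $T$ be the smaller of $\lfloor\exp(\eta^{-a})\rfloor$ and the first $t$ with $w_t\notin K$. With probability at least $1-\exp(-\eta^{-a})$, we have $|\theta_t-w_t|\le2\eta^{1/2-a}$ for all $t\le T$, and
\begin{equation}\label{eq:path}
w_{t+1}=w_t-\eta^2\big(\nabla F(w_t)+e_t\big),\qquad|e_t|\le2\eta^a\big(1+|\nabla F(w_t)|\big)\qquad\text{for all }t<T.
\end{equation}
\end{theorem}

To describe the limit we need a substitute for the tangent space. For $z\in Z$, consider all limits of $\nabla L(z_k)/|\nabla L(z_k)|$ along sequences $z_k\to z$ with $\nabla L(z_k)\ne0$. Let $\Pi_z$ be the orthogonal projection onto the subspace orthogonal to all these limits. At a regular point this is the tangent projection (Appendix~\ref{ap:flow}). A \emph{solution of the slow flow} is an absolutely continuous curve in $Z$ with
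\begin{equation}\label{eq:flow}
\dot z(s)=-\Pi_{z(s)}\nabla R(z(s))\quad\text{for almost every }s.
\end{equation}
Every solution satisfies $|\dot z|\le|\nabla R(z)|$ and $\frac d{ds}R(z)=-|\dot z|^2$ almost everywhere.

\begin{theorem}\label{thm:flow}
Let the $r_i$ be real-analytic, and suppose that the gradient flow of $L$ from $\theta_0$ converges to $z_0\in Z$. Let $S>0$ be such that all solutions of~\eqref{eq:flow} from $z_0$, on intervals $[0,S']$ with $S'\le S$, lie in one bounded set. Then for each $\eps>0$, with high probability there is a solution on $[0,S]$ with $z(0)=z_0$ and
\[
|\theta_t-z(\eta^2t)|\le\eps\qquad\text{whenever }\eps\le\eta^2t\le S.
\]
\end{theorem}

The boundedness condition always holds for small $S$. It holds for every $S$ if $\{z\in Z:R(z)\le R(z_0)\}$ is bounded. Together, Theorems~\ref{thm:main} and~\ref{thm:flow} turn a qualitative analysis of the flow into a long-time guarantee for SGD.

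\begin{corollary}\label{cor:global}
Let the $r_i$ be real-analytic, and suppose that the gradient flow of $L$ from $\theta_0$ converges to $z_0\in Z$. Suppose that a solution of~\eqref{eq:flow} from $z_0$ is at a regular point at every finite time, and that its distance to an isolated minimizing set $\M$ tends to $0$. Then~\eqref{eq:rate} holds with high probability, for some $c,C>0$. The points of $\M$ may be singular.
\end{corollary}

\section{Intuition for the proof, via averaging without a spectral gap}

\subsection{Preliminaries and Notation}

Put $H_i=\nabla^2r_i$ and $G=\E_i g_ig_i^\top$, so that $\nabla R=\frac12\E_iH_ig_i$. Matrix norms are Frobenius norms. Constants in $O(\cdot)$ may depend on the model, the data, the noise distribution, $K$ and $a$. They never depend on $\eta$, the time, or the initial point in $K$. We use the scales
\[
D=\eta^{1/2-a},\qquad\tau=\eta^{1/2-2a},\qquad\Lambda=\eta^{-2a/3},
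\]
which satisfy $\Lambda\sqrt\eta\ll D\ll\tau$. The sequence in Theorem~\ref{thm:track} is defined by
\begin{equation}\label{eq:nudge}
w_{t+1}=w_t-\eta^2\nabla F(w_t)+\alpha_t\Delta_t,
\end{equation}
where $\Delta_t=\theta_t-w_t$, $f_t=|\nabla F(w_t)|$ and $\alpha_t=\eta^2(1+f_t)/\tau$. Whenever $|\Delta_t|\le2D$, this update has the form~\eqref{eq:path}. So it is enough to keep $\Delta_t$ small. The gain $\alpha_t$ is chosen to remove a constant fraction of the discrepancy before $w_t$ moves more than $O(\tau)$. One Taylor expansion suffices over that distance.

\subsection{Averaging the second-order term}

Expand around a point $z$, write $v=\theta-z$, and put $M=vv^\top-\frac\eta2I$. The term of $\nabla L(\theta)$ that produces the regularization is
\[
\E_iH_ivv^\top g_i=\eta\nabla R(z)+\E_iH_iMg_i .
\]
We want the last term to average out over time. The Ornstein--Uhlenbeck argument of~\cite{BGVV} controls $GQ+QG$, where $Q$ is a time sum of $M$. Recovering the entries of $Q$ requires division by eigenvalues of $G$, which can be arbitrarily small near a singular point. However, only the vectors $Qg_i$ are needed, and every symmetric $Q$ satisfies
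\begin{equation}\label{eq:gapfree}
\E_i|Qg_i|^2=\tr(QGQ)=\tfrac12\tr\big(Q(GQ+QG)\big)\le\tfrac12\|Q\|\,\|GQ+QG\| .
\end{equation}
This bound involves no spectral gap.

\subsection{From the penalized objective to the zero-error set}

What remains is deterministic. The set $Z$ can be cut into manifolds to which the penalty force $\nabla L/\eta$ is asymptotically orthogonal. That force therefore cannot cancel the component of $\nabla R$ along these manifolds. This gives a lower bound on $|\nabla F|$ that is uniform in $\eta$. It lets us bound the distance traveled in terms of the decrease in $F$, which yields both directions of Theorem~\ref{thm:main}.

\appendix

\section{Proof of Theorem~\ref{thm:track}}

Throughout the appendices, $\eta$ is sufficiently small. If $w_t\in K$, then $f_t=O(1/\eta)$ and $|\nabla L(w_t)|=O(\eta(1+f_t))$. By~\eqref{eq:loj}, $\sqrt{L(w_t)}=O(\eta^{1/2+10a}(1+f_t))$. Hence, for a constant $C_1$,
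\begin{equation}\label{eq:gain}
\eta^2/\tau\le\alpha_t=o(1),\qquad\eta\sqrt{L(w_t)}\le C_1\eta^{8a}\alpha_t .
\end{equation}
We divide time into blocks over which the gains sum to about $1$. The following lemma treats one block. Its initial points $\theta_0$ and $w_0$ need not coincide.

\begin{lemma}\label{lem:block}
Run~\eqref{eq:sgd} and~\eqref{eq:nudge} from fixed points with $w_0\in K$ and $|\Delta_0|\le D$. Let $\sigma$ be the first $t\ge1$ at which $\sum_{k<t}\alpha_k\ge1$ or $w_t\notin K$. With probability at least $1-\exp(-3\eta^{-a})$, we have $|\Delta_t|\le2D$ for all $t\le\sigma$, and also $|\Delta_\sigma|\le D$ if $w_\sigma\in K$.
\end{lemma}

\begin{proof}
\emph{Step 1: The center of expansion.}
Let $\sigma'$ be the smaller of $\sigma$ and the first $t$ with $|\Delta_t|>2D$. Then $\sum_{k<\sigma'}\alpha_k\le2$. For $k<\sigma'$ we have $|w_{k+1}-w_k|\le(\tau+2D)\alpha_k\le2\tau\alpha_k$. So $w_0,\dots,w_{\sigma'}$ lie in the closed ball of radius $4\tau$ about $w_0$.

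Let $z$ minimize $L$ on this ball, and put $\rho=\sqrt{L(z)}$. Both are deterministic. For the rest of the proof, $g_i$, $H_i$ and $G$ without an argument are evaluated at $z$. Put $v_t=\theta_t-z$. An SGD step has length $O(\eta)$, so $|v_t|\le10\tau$ for $t\le\sigma'$.

Let $m$ be the largest integer satisfying
\begin{equation}\label{eq:m}
\eta^2m\le2\tau,\qquad\eta m\rho\le2C_1\eta^{8a}.
\end{equation}
Summing~\eqref{eq:gain} over $k<\sigma'$, and using $\rho\le\sqrt{L(w_k)}$, shows that $\sigma'\le m$. Since $a\le1/50$, we also have
\begin{equation}\label{eq:scales}
\eta\le\tau^2,\qquad\tau\le\eta^{8a},\qquad\eta m\tau^2\le2\eta^{1/2-6a}\le2\eta^{8a},\qquad\Lambda\eta\sqrt m\le\Lambda\sqrt{2\tau}\le2\eta^{8a}.
\end{equation}

We will use the maximal Azuma--Hoeffding inequality. If martingale differences are bounded by deterministic numbers $c_k$, then all their partial sums are at most $\Lambda(\sum_kc_k^2)^{1/2}$ in absolute value, except with probability $2e^{-\Lambda^2/2}$. We always apply it after multiplying the $k$th difference by the indicator of $k<\sigma'$, which is determined by the history up to time $k$.

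\emph{Step 2: Second moments.}
Let $k<\sigma'$ and $\xi_k=\theta_{k+1}-\theta_k$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
r_i(\theta_k)=g_i^\top v_k+O(\rho+\tau^2),\qquad g_i(\theta_k)=g_i+H_iv_k+O(\tau^2).
\end{equation}
Conditionally on the history, the mean of $\xi_k$ is $-\eta\nabla L(\theta_k)=-\eta Gv_k+O(\eta(\rho+\tau^2))$. The conditional mean of $\xi_k\xi_k^\top$ is
\[
\eta^2\,\E_i\big[(1+r_i(\theta_k)^2)\,g_i(\theta_k)g_i(\theta_k)^\top\big]=\eta^2G+O(\eta^2(\rho+\tau)).
\]
With $M_k=v_kv_k^\top-\frac\eta2I$, it follows that
\[
M_{k+1}-M_k=-\eta(GM_k+M_kG)+O(\eta\tau(\rho+\tau^2))+\Xi_k,
\]
where $\Xi_k$ is a martingale difference of size $O(\eta\tau)$. Put $Q_t=\eta\sum_{k<t}M_k$. Sum the last display, and apply Azuma--Hoeffding to each entry. Except with probability $2d^2e^{-\Lambda^2/2}$, every $t\le\sigma'$ satisfies
\[
\|GQ_t+Q_tG\|=O\big(\tau^2+\eta m\tau(\rho+\tau^2)+\Lambda\eta\tau\sqrt m\big)=O(\tau\eta^{8a})=O(\eta^{1/2+6a}),
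\]
by~\eqref{eq:m} and~\eqref{eq:scales}. Also $\|Q_t\|=O(\eta m\tau^2)=O(\eta^{1/2-6a})$. So~\eqref{eq:gapfree} gives $\E_i|Q_tg_i|^2=O(\eta)$, and therefore
\begin{equation}\label{eq:avg}
|\E_iH_iQ_tg_i|=O(\sqrt\eta)\qquad(t\le\sigma').
\end{equation}

\emph{Step 3: The recursion for the discrepancy.}
For $k<\sigma'$, equation~\eqref{eq:taylor} and the bound $|w_k-z|\le8\tau$ give
\begin{align*}
\nabla L(\theta_k)&=\E_i\,r_i(\theta_k)g_i+\E_iH_iv_kv_k^\top g_i+O(\tau\rho+\tau^3),\\
\nabla L(w_k)&=\E_i\,r_i(w_k)g_i+O\big(\tau\sqrt{L(w_k)}\big),\\
\eta\nabla R(w_k)&=\tfrac\eta2\E_iH_ig_i+O(\tau^3).
\end{align*}
Moreover, $r_i(\theta_k)-r_i(w_k)=g_i^\top\Delta_k+\beta_{k,i}$ with $\beta_{k,i}=O(\tau^2)$. Subtracting~\eqref{eq:nudge} from~\eqref{eq:sgd} now yields
\begin{equation}\label{eq:delta}
\Delta_{k+1}=\big((1-\alpha_k)I-\eta G\big)\Delta_k+X_k+Y_k+P_k,
\end{equation}
where $X_k=\xi_k+\eta\nabla L(\theta_k)$ is a martingale difference, and
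\[
Y_k=-\eta\,\E_i\beta_{k,i}g_i,\qquad P_k=-\eta\,\E_iH_iM_kg_i+O\big(\eta\tau\sqrt{L(w_k)}+\eta\tau^3\big).
\]
By~\eqref{eq:avg}, \eqref{eq:gain} and~\eqref{eq:scales}, every partial sum $\sum_{k<t}P_k$ with $t\le\sigma'$ is $O(\sqrt\eta+\tau\eta^{8a})=O(\sqrt\eta)$.

\emph{Step 4: The response to the three forcing terms.}
For $t\le\sigma'$ define
\[
N_t=\sum_{k<t}(I-\eta G)^{t-1-k}(X_k+Y_k+P_k).
\]
Work in an orthonormal eigenbasis of $G$, and fix a coordinate with eigenvalue $\gamma\ge0$. This coordinate of each $g_i$ has absolute value at most $\sqrt{n\gamma}$. Put $W=\sum_{l<m}(1-\eta\gamma)^l$, so that $W\le m$ and $\eta\gamma W\le1$.

This coordinate of $X_k$ is $O(\eta(\sqrt\gamma+\tau))$. For fixed $t\le m$, the squares of the weighted bounds sum to
\[
O(\eta^2(\gamma+\tau^2)W)=O(\eta+\tau^3)=O(\eta).
\]
Apply Azuma--Hoeffding for each $t$ and each coordinate. Except with probability $2dme^{-\Lambda^2/2}$, the $X_k$ always contribute $O(\Lambda\sqrt\eta)$ to $N_t$.

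This coordinate of $Y_k$ is $O(\eta\tau^2\sqrt\gamma)$. So the $Y_k$ contribute
\[
O(\eta\tau^2\sqrt\gamma\,W)=O(\tau^2\sqrt{\eta m})=O(\eta^{3/4-5a})=O(\sqrt\eta).
\]

The weights $(1-\eta\gamma)^{t-1-k}$ lie in $[0,1]$ and are monotone in $k$. By summation by parts, the $P_k$ contribute at most twice their largest partial sum, which is $O(\sqrt\eta)$. Altogether, $|N_t|=O(\Lambda\sqrt\eta)\le D/4$ for $t\le\sigma'$.

\emph{Step 5: Contraction.}
By~\eqref{eq:delta},
\[
\Delta_{k+1}-N_{k+1}=\big((1-\alpha_k)I-\eta G\big)(\Delta_k-N_k)-\alpha_kN_k .
\]
The matrix here is symmetric, with eigenvalues in $[0,1-\alpha_k]$. Induction gives $|\Delta_t-N_t|\le D\prod_{k<t}(1-\alpha_k)+D/4$. Thus
\[
|\Delta_t|\le\Big(\exp\Big(-\sum_{k<t}\alpha_k\Big)+\frac12\Big)D\qquad(t\le\sigma').
\]
This is less than $2D$, so $\sigma'=\sigma$. If $w_\sigma\in K$, the gains sum to at least $1$, and $|\Delta_\sigma|\le(e^{-1}+\frac12)D\le D$. The total failure probability is at most $2d(d+m)\exp(-\eta^{-4a/3}/2)\le\exp(-3\eta^{-a})$.
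\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
The pair $(\theta_t,w_t)$ is a Markov chain, and $\Delta_0=0$. By the strong Markov property, we may apply Lemma~\ref{lem:block} to successive blocks until one fails or $w_t$ leaves $K$. At most $\exp(\eta^{-a})$ blocks begin before time $T$. A union bound gives $|\Delta_t|\le2D$ for all $t\le T$, with the required probability. On this event, \eqref{eq:path} holds with $e_t=-(1+f_t)\Delta_t/\tau$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Let $K$ satisfy~\eqref{eq:loj}. We call $w_0,\dots,w_T$ a \emph{descent path} if~\eqref{eq:path} holds and $w_t\in K$ for $t<T$. All estimates in this section are deterministic and uniform over descent paths.

\subsection{The two phases of a descent path}

\begin{lemma}\label{lem:descent}
Put $p=1/(1+20a)$. Every descent path has the following properties.
\begin{enumerate}
\item[(i)] For $t<T$, we have $|w_{t+1}-w_t|\le2\eta^2(f_t+\eta^a)=O(\eta)$ and
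\[
F(w_{t+1})\le F(w_t)-\tfrac12\eta^2f_t^2+8\eta^{2+2a}.
\]
\item[(ii)] Let $t_1$ be the first $t$ with $L(w_t)\le\eta^{1+a}$, or $T$ if there is none. Then $t_1=o(\eta^{-2})$, and the length of the path up to $t_1$ is $O(L(w_0)^{1-p})$. If $t_1<T$, then $L(w_t)\le\eta^{1+a}$ for all $t_1\le t\le T$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on the step follows from~\eqref{eq:path}. The Hessian of $F$ is $O(1/\eta)$ near $K$, so
\[
F(w_{t+1})-F(w_t)\le\eta^2\big(-f_t^2+2\eta^af_t+2\eta^af_t^2\big)+O\big(\eta^3(f_t^2+\eta^{2a})\big).
\]
Using $2\eta^af_t\le f_t^2/4+4\eta^{2a}$ gives (i).

For (ii), rewrite~\eqref{eq:path} as
\begin{equation}\label{eq:fast}
w_{t+1}-w_t=-\eta\nabla L(w_t)+O\big(\eta^{1+a}|\nabla L(w_t)|+\eta^2\big).
\end{equation}
Suppose $L(w_t)\ge\frac12\eta^{1+a}$. By~\eqref{eq:loj}, $|\nabla L(w_t)|=\Omega(\eta^{(1+a)p})$, and $(1+a)p<1$. The error in~\eqref{eq:fast} is then $o(\eta|\nabla L(w_t)|)$. So the step has length $(1+o(1))\eta|\nabla L(w_t)|$, and $L$ falls by at least $\frac12\eta|\nabla L(w_t)|^2$. Concavity and~\eqref{eq:loj} give
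\[
L(w_t)^{1-p}-L(w_{t+1})^{1-p}\ge\tfrac{1-p}2L(w_t)^{-p}\,\eta|\nabla L(w_t)|^2=\Omega(|w_{t+1}-w_t|).
\]
Summing over $t<t_1$ bounds the length. Each of these steps has length $\Omega(\eta^{1+(1+a)p})$, so $t_1=o(\eta^{-2})$.

If instead $L(w_t)<\frac12\eta^{1+a}$, the locally Lipschitz function $\sqrt L$ changes by $O(\eta)=o(\eta^{(1+a)/2})$ in one step. In both cases, the inequality $L\le\eta^{1+a}$ is preserved.
\end{proof}

\subsection{A gradient inequality that is uniform in the learning rate}

Now let the $r_i$ be analytic. \emph{Definable} will mean globally subanalytic~\cite{DM}. This class contains semialgebraic sets and graphs of analytic functions restricted to closed balls. It is closed under Boolean operations, products and projections, and hence under first-order definitions. We use the following known facts.

\begin{enumerate}
\item[(G1)] \cite{BM} Near each point of $Z$, we have $|\nabla L|\ge cL^{p}$ for some $c>0$ and $p\in(0,1)$.
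\item[(G2)] \cite{BM,DM} If $\phi,\psi\ge0$ are continuous definable functions on a compact definable set, and $\psi$ vanishes wherever $\phi$ does, then $\psi\le C\phi^\kappa$ for some $C,\kappa>0$.
\item[(G3)] \cite{DM} A positive definable function on an interval $(0,\bar u)$ is asymptotic to $cu^\lambda$ as $u\to0$, for some $c>0$ and rational $\lambda$.
\item[(G4)] \cite{Kur}, \cite[Section~4]{BDLS} Let $\phi$ be a positive definable $C^1$ function on a bounded definable $C^1$ submanifold $\Sigma$. There are $c>0$ and $q<1$ such that its gradient along $\Sigma$ satisfies $|\nabla_\Sigma\phi|\ge c\phi^q$ wherever $\phi$ is sufficiently small.
\item[(G5)] \cite[Proposition~4 and Lemma~8]{BDLS} Let $\phi$ be continuous and definable on a closed ball, and let $E$ be a definable subset of its interior. Then $E$ has a finite partition into definable $C^1$ submanifolds $\Sigma$ with the following property. If $z_k\to z\in\Sigma$, $\phi$ is differentiable at $z_k$, and $|\nabla\phi(z_k)|\to\infty$, then every limit of $\nabla\phi(z_k)/|\nabla\phi(z_k)|$ is orthogonal to $\Sigma$ at $z$.
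\end{enumerate}

By (G1), the critical points of $L$ with positive loss do not accumulate on $Z$. By compactness, \eqref{eq:loj} holds on every compact set that avoids them. We always take $a$ rational.

\begin{lemma}\label{lem:strata}
For each closed ball $B$, the set $Z\cap B$ has a finite partition into definable $C^1$ submanifolds, called strata, such that the tangent space of the stratum through $z$ lies in the range of $\Pi_z$.
\end{lemma}

\begin{proof}
By compactness, (G1) holds with a single exponent $p$ near $Z\cap B$. Take a rational $\kappa\in(0,1-p)$, and apply (G5) to $\phi=L^\kappa$ on a larger ball, with $E=Z\cap B$. Off $Z$, the gradients of $\phi$ and $L$ have the same direction. Also $|\nabla\phi|\ge c\kappa L^{\kappa-1+p}$ near $Z\cap B$, and this tends to infinity as $L\to0$. So all the limits in the definition of $\Pi_z$ are orthogonal to the stratum.
\end{proof}

\begin{lemma}\label{lem:uniform}
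Fix a closed ball $B$, a real number $R^*$ and a rational $a>0$. There are $q,\bar u\in(0,1)$ and $b\in(0,a/2]$ such that, for all sufficiently small $\eta$ and all $w\in B$,
\[
L(w)\le\eta^{1+a}\ \text{ and }\ \eta^b\le|F_\eta(w)-R^*|\le\bar u\quad\Longrightarrow\quad|\nabla F_\eta(w)|\ge|F_\eta(w)-R^*|^q .
\]
The same then holds for every smaller $b>0$.
\end{lemma}

\begin{proof}
Apply (G4) to $|R-R^*|$ on the part of each stratum where it is positive. Increase $q$ to a rational number in $(0,1)$, and take $\bar u$ small enough to absorb the constants. Then every stratum $\Sigma$ satisfies
\begin{equation}\label{eq:kl}
|\nabla_\Sigma R|\ge2|R-R^*|^q\qquad\text{wherever }0<|R-R^*|\le\bar u.
\end{equation}
For $u\in(0,\bar u]$, call $\eta>0$ \emph{bad for $u$} if some $w\in B$ satisfies
\[
L(w)\le\eta^{1+a},\qquad|F_\eta(w)-R^*|=u,\qquad|\nabla F_\eta(w)|<u^q .
\]
Let $\phi(u)$ be the infimum of the set consisting of $1$ and all $\eta$ that are bad for $u$. The function $\phi$ is definable.

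We claim that $\phi(u)>0$. Otherwise there are bad values $\eta_k\to0$ with witnesses $w_k$. Pass to a subsequence along which $w_k\to z$ and $\nabla F_{\eta_k}(w_k)\to\omega$. Since $L(w_k)/\eta_k\to0$, we have $z\in Z\cap B$ and $|R(z)-R^*|=u$. Moreover $\nabla L(w_k)/\eta_k\to\omega-\nabla R(z)$, so $\Pi_z(\omega-\nabla R(z))=0$ by the definition of $\Pi_z$. Lemma~\ref{lem:strata} gives
\[
|\nabla_\Sigma R(z)|\le|\Pi_z\nabla R(z)|\le|\omega|\le u^q,
\]
which contradicts~\eqref{eq:kl}.

By (G3), we can choose $b\in(0,a/2]$ and decrease $\bar u$ so that $\phi(u)>u^{1/b}$ on $(0,\bar u]$. If $\eta^b\le u\le\bar u$, then $\eta<\phi(u)$, so $\eta$ is not bad for $u$.
\end{proof}

\subsection{Stability and escape}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In parts (a) and (b), put $\M=\{\theta^*\}$. In all three parts, let $R^*$ be the value of $R$ on $\M$. Choose a compact neighborhood of $\M$ that satisfies~\eqref{eq:loj}, and apply Lemma~\ref{lem:uniform} to a ball containing it. Inside this neighborhood choose a finite union $K$ of closed balls, with $\M$ in its interior, on which $|R-R^*|\le\bar u/2$. Shrinking $K$, we also require:
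\begin{itemize}
\item in (a), that $R\ge R^*$ on $Z\cap K$;
\item in (b), that $K$ is a ball about $\theta^*$, whose radius we call $3\eps$;
\item in (c), that $\M=\{z\in Z\cap K:R(z)\le R^*\}$, so that $\M$ is definable.
\end{itemize}
We work on the event of Theorem~\ref{thm:track}. Thus $(w_t)$ is a descent path within $2D$ of $(\theta_t)$. It ends either by leaving $K$ or at time $\lfloor\exp(\eta^{-a})\rfloor$.

Put $u_t=F(w_t)-R^*$. For $t_1\le t<T$ we have $|u_t|\le\bar u$. If also $|u_t|\ge\eta^b$, then Lemma~\ref{lem:uniform} gives $f_t\ge|u_t|^q\ge|u_t|\gg\eta^a$. Lemma~\ref{lem:descent}(i) then gives $|w_{t+1}-w_t|\le4\eta^2f_t$ and
\begin{equation}\label{eq:drop}
u_t-u_{t+1}\ \ge\ \tfrac14\eta^2f_t^2\ \ge\ \max\Big\{\tfrac14\eta^2u_t^2,\ \tfrac1{16}|u_t|^q\,|w_{t+1}-w_t|\Big\}.
\end{equation}

\emph{The approach, in parts (a) and (c).}
We may assume that $K$ contains the $\eps$-neighborhood of $\M$. Apply (G2) to $(R^*-R)_+$ and $L$ on $K$. After decreasing $b$, it gives
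\begin{equation}\label{eq:floor}
u_t\ge-\eta^b\qquad(t_1\le t<T).
\end{equation}
Let $t_2$ be the first $t\ge t_1$ with $u_t\le\eta^b$, or $T$ if there is none. By~\eqref{eq:drop}, $t_2-t_1=O(\eta^{-2-2b})$. For $t_1\le t<t_2-1$, concavity and~\eqref{eq:drop} give
\begin{equation}\label{eq:telescope}
u_t^{1-q}-u_{t+1}^{1-q}\ge\frac{1-q}{16}|w_{t+1}-w_t|,\qquad\frac1{u_{t+1}}-\frac1{u_t}\ge\frac{\eta^2}4 .
\end{equation}
If $t_1<t_2$, the length between these times is therefore $O(u_{t_1}^{1-q}+\eta)$, where $u_{t_1}\le\eta^a+O(\dist(w_{t_1},\M))$. The length up to $t_1$ is $O(\delta^{2(1-p)})$, by Lemma~\ref{lem:descent}(ii). So for small enough $\delta$, and then small enough $\eta$, the points $w_0,\dots,w_{t_2}$ are within $\eps/2$ of $\M$. In particular $t_2<T$.

\emph{Part (a).}
Let $t_2\le t<T$ with $t-t_2\le\eta^{-2-b/2}$. Summing Lemma~\ref{lem:descent}(i) and using~\eqref{eq:floor},
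\[
\sum_{k=t_2}^{t-1}\eta^2f_k^2\le2(u_{t_2}-u_t)+16\eta^{2a-b/2}\le5\eta^b .
\]
By Cauchy--Schwarz, $|w_t-w_{t_2}|\le2\sqrt5\,\eta^{b/4}+2\eta^{a-b/2}=o(1)$. The next step has length $O(\eta)$, so it does not leave $K$. The path thus stays within $\eps/2+o(1)$ of $\theta^*$ through time $\eta^{-2-b/2}$. This proves (a), with $c=b/2$.

\emph{Part (c).}
For $t_2\le t<T$, the value $u_t$ decreases if $u_t\ge\eta^b$, and it never increases by more than $8\eta^{2+2a}$. Hence $u_t\le2\eta^b$ throughout this range. Apply (G2) to $\dist(\cdot,\M)$ and $L+(R-R^*)_+$ on $K$. It gives
\[
\dist(w_t,\M)\le C\big(\eta^{1+a}+(u_t)_+\big)^\kappa\qquad(t_1\le t<T).
\]
From time $t_2$ onward this is $o(1)$. So the path never leaves $K$, $T=\lfloor\exp(\eta^{-a})\rfloor$, and $\dist(\theta_t,\M)\le\eps$ for $t\le T$. For $\eta^{-2}\le t<t_2$, the second inequality in~\eqref{eq:telescope} and $t_1=o(\eta^{-2})$ give $u_t\le8/(\eta^2t)$. Thus, for all $\eta^{-2}\le t<T$,
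\[
\dist(\theta_t,\M)\le C\Big(3\eta^b+\frac8{\eta^2t}\Big)^\kappa+2D .
\]
This implies~\eqref{eq:rate} for small enough $c$.

\emph{Part (b).}
Let $z$ be as in the statement, and write $R(z)=R^*-2\mu$. By Lemma~\ref{lem:descent}(ii), there is a neighborhood $V$ of $z$ such that every path starting in $V$ has $|w_{t_1}-\theta^*|\le2\eps$, $t_1<T$ and $u_{t_1}\le-\mu$. By~\eqref{eq:drop}, $u_t$ then falls by at least $\eta^2\mu^2/4$ at every step. Since $u_t\ge-\bar u$ for $t_1\le t<T$, we get $T\le5\mu^{-2}\eta^{-2}$. The path must therefore end by leaving $K$, and $|\theta_T-\theta^*|\ge2\eps$.

For $t_1\le t<T$, we have $|u_{t+1}-u_t|\le\eta^a+O(\eta)\le\mu$, so $|u_{t+1}|\le2|u_t|$. Concavity and~\eqref{eq:drop} give
\[
|u_{t+1}|^{1-q}-|u_t|^{1-q}\ge\frac{1-q}{32}|w_{t+1}-w_t| .
\]
The path travels at least $\eps$ after time $t_1$. Hence $R(w_T)-R^*\le u_T\le-\eps'$, where $\eps'=((1-q)\eps/32)^{1/(1-q)}$. Since $\reg=4R$ and $|\theta_T-w_T|\le2D$, we have $\reg(\theta_T)\le\reg(\theta^*)-\eps'$.

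Finally, (a) shows that local minimizers are stable. If $\theta^*$ is not a local minimizer, the points $z$ in (b) accumulate at $\theta^*$, so it is not stable.
\end{proof}

\section{The Limiting Flow (Proof of Theorem~\ref{thm:flow})}\label{ap:flow}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Choose a closed ball $B$ whose interior contains all the solutions in the hypothesis. Let $\Gamma$ be the closure of the gradient flow trajectory of $L$ from $\theta_0$. The compact set $\Gamma\cup(Z\cap B)$ contains no critical point of positive loss, so it has a compact neighborhood $K$ that satisfies~\eqref{eq:loj}.

Consider descent paths from $\theta_0$ that end either by leaving $K$ or at time $\lfloor S\eta^{-2}\rfloor$. By Theorem~\ref{thm:track}, it suffices to prove the following for small $\eta$: every such path stays in $K$, and is within $\eps/2$ of some solution from $z_0$ at the required times. Take any sequence of such paths with $\eta\to0$. It is enough to prove the claim along a subsequence.

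\emph{The first phase.}
We show that $w_{t_1}\to z_0$. If $\theta_0\in Z$, then $t_1=0$ and $\theta_0=z_0$. Otherwise, fix $u>0$. By~\eqref{eq:fast} and the convergence of Euler's method, $w_{\lfloor u/\eta\rfloor}$ tends to the position of the gradient flow at time $u$. The loss there is positive, so $t_1>\lfloor u/\eta\rfloor$ for small $\eta$. Lemma~\ref{lem:descent}(ii), applied from that time onward, bounds the remaining length up to $t_1$ by $O(L(w_{\lfloor u/\eta\rfloor})^{1-p})$. Letting $\eta\to0$ and then $u\to\infty$ proves the claim. Since $t_1=o(\eta^{-2})$, we also get $t_1<T$.

\emph{Compactness.}
Put $S_\eta=\eta^2(T-t_1)$. Let $z_\eta$ be the piecewise linear curve with $z_\eta(\eta^2k)=w_{t_1+k}$, extended as a constant after $S_\eta$. Let $\bar z_\eta$ and $e_\eta$ be the piecewise constant interpolations of $w_{t_1+k}$ and $e_{t_1+k}$. Put $\nu_\eta=\nabla L(\bar z_\eta)/\eta$. Almost everywhere on $[0,S_\eta]$,
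\[
\dot z_\eta=-\nu_\eta-\nabla R(\bar z_\eta)-e_\eta .
\]
We have $F\ge0$ and $F(w_{t_1})=O(1)$. Lemma~\ref{lem:descent}(i) therefore gives $\sum_{t_1\le t<T}\eta^2f_t^2=O(1)$. It follows that $\dot z_\eta$ and $\nu_\eta$ are bounded in $L^2$, and that $e_\eta\to0$ in $L^2$.

Pass to a subsequence along which $S_\eta\to S'$, the curves $z_\eta$ converge uniformly to an absolutely continuous curve $z$, and $\dot z_\eta\to\dot z$ weakly in $L^2$. The curve $z$ starts at $z_0$, and lies in $Z$ by Lemma~\ref{lem:descent}(ii). On each interval $[0,S'']$ with $S''<S'$, the functions $\nu_\eta$ converge weakly to $\nu=-\dot z-\nabla R(z)$.

\emph{Identifying the limit.}
The map $z\mapsto\Pi_z$ is definable on the intersection of $Z$ with any closed ball, and hence Borel. Put $\chi_\eta(s)=|\Pi_{z(s)}\nu_\eta(s)|/|\nu_\eta(s)|$, with $0/0=0$. For each fixed $s$, we have $\bar z_\eta(s)\to z(s)$, so the definition of $\Pi$ gives $\chi_\eta(s)\to0$. Also $\chi_\eta\le1$. By dominated convergence,
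\[
\int_0^{S''}|\Pi_z\nu_\eta|\,ds\le\|\chi_\eta\|_{L^2}\|\nu_\eta\|_{L^2}\to0 .
\]
Thus $\Pi_z\nu=0$ almost everywhere on $[0,S']$.

Apply Lemma~\ref{lem:strata} to a ball containing the curve. For each stratum $\Sigma$, the set $\{s:z(s)\in\Sigma\}$ has only countably many isolated points. At each of its other points where $\dot z$ exists, $\dot z$ is a limit of difference quotients within $\Sigma$, and so is tangent to $\Sigma$. Therefore, almost everywhere,
\[
\dot z=\Pi_z\dot z=-\Pi_z\nabla R(z)-\Pi_z\nu=-\Pi_z\nabla R(z).
\]

So $z$ solves~\eqref{eq:flow} on $[0,S']$. By hypothesis $z(S')\in Z\cap B$, which lies in the interior of $K$. Since $w_T\to z(S')$, the paths do not leave $K$ for small $\eta$, and $S'=S$. Uniform convergence and $\eta^2t_1\to0$ finish the proof.
\end{proof}

\paragraph{Regular points.}
Let $z$ be regular. At nearby points $z'\in Z$, the tangent space lies in $\ker G(z')$. The rank of $G$ is lower semicontinuous, so these two spaces are equal, and the rank is locally constant on $Z$. For $w$ near $z$, let $z'$ be a nearest point of $Z$. Then $w-z'$ is orthogonal to $\ker G(z')$, and
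\[
\nabla L(w)=G(z')(w-z')+O(|w-z'|^2).
\]
It follows that the limiting directions of $\nabla L$ at $z$ span exactly the range of $G(z)$. Hence $\Pi_z$ is the tangent projection. Near $z$, equation~\eqref{eq:flow} is thus a smooth differential equation on a manifold, and its solutions are unique.

\begin{proof}[Proof of Corollary~\ref{cor:global}]
By the preceding paragraph, the given solution is the only one from $z_0$. Take $\delta$ from Theorem~\ref{thm:main}(c) with $\eps=1$. Choose $S\ge1$ with $\dist(z(S),\M)<\delta/2$, and put $t_0=\lfloor S\eta^{-2}\rfloor$. By Theorem~\ref{thm:flow}, with high probability $\dist(\theta_{t_0},\M)\le\delta$. Apply Theorem~\ref{thm:main}(c) from time $t_0$; its estimates are uniform in the initial point. For $t\ge2t_0$ this gives~\eqref{eq:rate}, because $t-t_0\ge t/2$. For $\eta^{-2}\le t\le2t_0+2$, the two theorems keep the iterates bounded, so~\eqref{eq:rate} holds after increasing $C$. Decreasing $c$ absorbs the two failure probabilities.
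\end{proof}

\section{Three Examples}\label{ap:examples}

\paragraph{A stable point that fails the first-order test.}
Take $\theta=(u,v)$, $r_1=u^k$ and $r_2=ve^u$, with an integer $k\ge2$. Then $Z=\{0\}$, so the origin is stable by Theorem~\ref{thm:main}. Yet the $u$ direction is orthogonal to $g_1(0)$ and $g_2(0)$, and $\partial_u\reg(0)=1$. The test of~\cite{BGVV} thus detects a drift away from the origin. The two conclusions are consistent, since that test concerns a distance that tends to $0$ with $\eta$.

In this example $\partial_uL\ge-\frac k2|u|^{2k-1}$. So $\partial_uF\ge1/8$ at distance $o(\eta^{1/(2k-1)})$ from the origin. There, by Lemma~\ref{lem:descent}(i), $F$ falls by $\Omega(\eta^2)$ at every step. As $0\le F=O(1/\eta)$, this can last only $O(\eta^{-3})$ steps. By Theorem~\ref{thm:track}, the exponent in~\eqref{eq:rate} must therefore satisfy $c\le1/(2k-1)$. No single exponent works for all models.

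\paragraph{A flow that enters the singular set.}
Take $\theta=(u,v,\lambda,\omega)$, $r_1=v^2-u^3$ and $r_2=\omega e^{u+\lambda}$. Then $Z=\{v^2=u^3,\ \omega=0\}$, and its singular set is the $\lambda$ axis. On $Z$ we have $R=\frac18(4u^3+9u^4+e^{2u+2\lambda})$.

Since $\partial_\lambda L=\omega\,\partial_\omega L$, the $\lambda$ direction lies in the range of every $\Pi_z$. So every solution has $\dot\lambda=-\frac14e^{2u+2\lambda}$, which forces $\lambda\to-\infty$. While $u>0$,
\[
\dot u=-\frac{12u^2+36u^3+2e^{2u+2\lambda}}{8(1+9u/4)}\le\frac{\dot\lambda}{1+9u/4}.
\]
Hence $u$ reaches $0$ in finite time and cannot become positive again. The solution is unique, and continues along the singular axis with $\dot\lambda=-\frac14e^{2\lambda}$. Theorem~\ref{thm:flow} shows that SGD follows it both before and after it reaches the axis.

\paragraph{A smooth model for which the equivalence fails.}
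Take $n=1$ and $r_1=v\,\phi(u)$, where $\phi(u)=2+e^{-1/u^2}\sin(1/u)$ and $\phi(0)=2$. Then $Z=\{v=0\}$, and $\reg=\phi^2$ on $Z$. The origin is not a local minimizer. Since $|\nabla L|\ge|r_1|$, condition~\eqref{eq:loj} holds on every compact set, so Theorem~\ref{thm:track} and Lemma~\ref{lem:descent} apply.

Given $\eps>0$, choose $-\eps/2<u_-<0<u_+<\eps/2$ and $\mu>0$ with $\phi(u_\pm)^2/4\ge1+2\mu$. If $\theta_0$ is close enough to the origin, the path stays near the origin up to time $t_1$, and $F(w_{t_1})\le1+\mu$. Over the next $S\eta^{-2}$ steps, $v=o(1)$ and $F\le1+\mu+8S\eta^{2a}$. But $F\ge\phi^2/4$ everywhere, and steps have length $O(\eta)$. So the path cannot cross either line $u=u_\pm$, and the origin is stable.

\end{document}
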